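# The Price of the Group Normalizer: Optimal Agnostic Accuracy Projection for Offline RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

APEX trains a policy toward the accuracy projection, which is the reference policy conditioned on correctness. It estimates each prompt's normalizer from a group of $N$ rollouts, and its guarantees assume that the policy class contains the projection. We ask how well such groups allow the projection to be approximated when the class does not contain it. Let OPT be the best total-variation error in the class. With exact normalizers, a learner attains OPT. With normalizers estimated from groups, we prove that the optimal error converges, as $N$ grows, to $\frac32$ OPT for learners that select a policy and to $\frac54$ OPT for unrestricted learners. No fixed group size gives smaller factors, however many prompts are logged and even if responses are chosen adaptively. Our learners improve on the factors 3 and 2 of general hypothesis selection. When groups contain enough correct responses, they also have a $1/n$ statistical term for $n$ prompts. If reference accuracy is at least $p_0$, the critical group size for selection is of order $p_0^{-1/2}$, far below the size at which a typical group must contain a correct response.

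## 1 Introduction

Offline reinforcement learning with verifiable rewards (RLVR) trains on a fixed log of prompts, each with a group of verifier-labeled responses. The APEX paper (Anonymous, 2026) argues that the right target for such a log is the reference policy conditioned on correctness. This accuracy projection never answers incorrectly, and it keeps the relative probabilities of correct solutions. APEX recovers it when the policy class can represent it.

A model that cannot solve every training prompt perfectly cannot represent the projection. The relevant goal is then to compete with the best approximation in the class. General hypothesis selection achieves three times the best total-variation error, or twice that error if the output may leave the class. Both factors are optimal for general targets. Appx. A discusses this literature.

The projection has more structure than a general target. Its probability at any labeled response is known up to one number per prompt, the reference accuracy. If these numbers were known, empirical risk minimization would achieve factor 1. The group normalizer $\hat Z(x)$ of APEX estimates exactly this information, so one might expect the optimal factor to approach 1 as groups grow. It does not.

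We make three contributions. ***First***, we construct two statistics that bracket a policy's error and cannot both be loose (Secs. 2 and 3). ***Second***, we derive a selection rule with factor tending to $3/2$ and a mixture rule with factor tending to $5/4$ (Sec. 4). ***Third***, we prove matching lower bounds for every finite group size, and we locate the group size at which selection can approach $3/2$ (Sec. 5).

## 2 From Accuracy Projection to Agnostic Projection

### 2.1 Distance to the Projection

Prompts and responses range over finite sets, and $x\sim\mathcal D$. The reference $\pi_{\rm ref}$ is known and has full support. An unknown deterministic verifier defines the correct set $\mathcal Y_+(x)$. Write

$$p(x)=\pi_{\rm ref}(\mathcal Y_+(x)\mid x),\qquad \pi^\star(y\mid x)=\frac{\pi_{\rm ref}(y\mid x)\,\mathbf 1\{y\in\mathcal Y_+(x)\}}{p(x)}.$$

We assume $p(x)\ge p_0$ for a known $p_0\in(0,1)$. For an arbitrary class $\Pi=\{\pi_1,\dots,\pi_M\}$, define

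$$d_x(\pi)=\mathrm{TV}\big(\pi(\cdot\mid x),\pi^\star(\cdot\mid x)\big),\qquad L(\pi)=\mathbb E_x d_x(\pi),\qquad \mathrm{OPT}=\min_j L(\pi_j).$$

The loss $L$ bounds the average accuracy gap, and it also penalizes the loss of correct solutions. We abbreviate $d_j=d_x(\pi_j)$ and $L_j=L(\pi_j)$, and we let $*$ index a best policy.

Put $B=1/p_0$, $u=1/p(x)$, and $v_j=\min\{\pi_j/\pi_{\rm ref},B\}$. Since $\mathrm{TV}=\sum_y(\pi^\star-\pi_j)_+$ and $u\le B$,

$$d_j=\mathbb E_{y\sim\pi^\star}\big(1-p\,v_j(y)\big)_+,\qquad \mathbb E_{y\sim\pi^\star}v_j(y)\le u.\tag{1}$$

If $p(x)$ were known, (1) would express $d_j$ as the mean of a bounded observable loss, giving factor 1.

Likelihood objectives have no finite factor. Take reference probabilities $(\frac{1-\xi}2,\frac\xi2,\frac12)$, with the first two responses correct. The policy $(1,0,0)$ has error $\xi$, but its APEX and weighted-SFT risks are infinite. Both objectives prefer the reference, whose error is $1/2$.

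### 2.2 Finite Groups Leave an Approximation Gap

The learner observes $n$ independent prompts, each with $N$ labeled reference rollouts. Call $\alpha$ *achievable* if, for all $M,\varepsilon,\delta$, some $n$ and some learner guarantee

$$\Pr\big[L(\hat\pi)\le\alpha\,\mathrm{OPT}+\varepsilon\big]\ge1-\delta$$

on every instance. Here $n$ may depend on $N,p_0,M,\varepsilon,\delta$, but not on the sizes of the prompt and response sets. Let $\alpha_{\rm sel}(N,p_0)$ be the infimum of achievable factors when $\hat\pi\in\Pi$. Let $\alpha_{\rm any}(N,p_0)$ be the infimum for unrestricted $\hat\pi$.

**Theorem 2.1 (Optimal Agnostic Factors).** *For every $N\ge1$ and $p_0\in(0,1)$,*

$$\alpha_{\rm sel}\ge\max\Big\{\frac32,\ 2-8N^2p_0\Big\},\qquad \alpha_{\rm any}\ge\frac54.\tag{2}$$

*If $k=\big\lfloor (N-1)/(4\lceil p_0^{-1/2}\rceil)\big\rfloor\ge1$, then*

$$\alpha_{\rm sel}\le\frac{3/2+1/k}{1-e^{-k/2}},\qquad \alpha_{\rm any}\le\frac{5/4+1/(2k)}{1-e^{-k/2}}.\tag{3}$$

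*In particular, the optimal factors converge to $3/2$ and $5/4$ as $N\sqrt{p_0}\to\infty$.*

Sec. 4 gives the upper bounds and Sec. 5 gives the lower bounds.

## 3 Bracketing the Projection Error

The learners work with *$k$-records*, where $k\ge1$. A record consists of a prompt $x\sim\mathcal D$ and the following conditionally independent responses:

- a probe $y'\sim\pi_{\rm ref}(\cdot\mid x)$, with its correctness indicator $r\in\{0,1\}$;
- correct responses $y_0,\dots,y_k\sim\pi^\star(\cdot\mid x)$.

Sec. 4 extracts records from rollout groups.

Because $r$ is unbiased for $p$, expressions affine in $p$ can be estimated without bias. The obstacle in (1) is the positive part. We replace it by an affine minorant, chosen using a competing policy. A good policy has $v_j\approx u$ on correct responses, so its ratios indicate where the unknown normalizer lies.

Define

$$I_t(z)=\mathbf 1\{z<t\},\qquad \hat F_j(z)=\frac1k\sum_{m=1}^k\mathbf 1\{v_j(y_m)>z\},\qquad C_j(t)=\|I_t-\hat F_j\|^2,$$

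where the norm is that of $L^2[0,\infty)$. Set $w_j(0)=1$ and, for $s>0$,

$$w_j(s)=\min\Big\{1,\ \inf_{0\le t<s}\frac{C_j(t)}{s-t}\Big\}.$$

Since $C_j$ is piecewise linear, it suffices to check $t=0$ and the sampled ratios below $s$.

**Lemma 3.1 (Affine Minorant).** *For all $s,t\ge0$,*

$$0\le(t-s)_+-w_j(s)(t-s)\le C_j(t).$$

The same slope works for every $t$, including $t=u$ (proof in Appx. B.1).

Let $e\in[0,2B]$ be any function of $(x,y')$ with $\mathbb E[e\mid x]=1$. The choice $e\equiv1$ suffices for the approximation factors. With $s_j=v_j(y_0)$, define

$$U_j=e-r\min\{v_j(y_0),v_j(y_1)\},\qquad V_{ij}=w_j(s_i)\,(e-rs_i).$$

Write $\mathbb E_0$ for expectation given $(x,y_0)$. Put $\ell_j=(1-ps_j)_+$ and $c_j=p\,\mathbb E[C_j(u)\mid x]$.

**Lemma 3.2 (Complementary Brackets).** *For all $i,j$,*

$$\ell_j\le\mathbb E_0U_j,\qquad \mathbb E_0V_{ij}\le\ell_i\le\mathbb E_0V_{ij}+c_j,\tag{4}$$

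$$\mathbb E[U_j\mid x]\le2d_j,\qquad \mathbb E[U_j\mid x]+c_j\le(2+2/k)\,d_j.\tag{5}$$

Minimizing the pair loss $U_j$ alone therefore gives factor 2. The improvement comes from the last inequality (proof in Appx. B.1). If the upper bracket overstates the error of policy $j$ by almost a factor of two, then $c_j$ is small, and policy $j$ supplies accurate lower brackets for all its competitors.

A mixture needs one further construction. For positive weights $\rho$ summing to one, put

$$\pi_\rho=\sum_j\rho_j\pi_j,\qquad \bar s=\sum_j\rho_js_j,\qquad \kappa=\sum_j\rho_j(s_j-\bar s)_+.$$

Write $l\sim j$ when $s_l$ and $s_j$ lie strictly on opposite sides of $\bar s$. For such pairs, define

$$\theta_{jl}=\frac{|s_l-\bar s|}{|s_l-s_j|},\qquad H_{jl}=\theta_{jl}(V_{lj}-U_j)-\theta_{lj}(V_{jl}-U_l).$$

The gain of policy $j$ is

$$g_j=\sum_{l\sim j}\frac{\rho_l|s_l-\bar s|}{\kappa}\,\theta_{lj}H_{jl},$$

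with $g_j=0$ if $s_j=\bar s$.

**Lemma 3.3 (Zero-Sum Gains).** *On every record, $\sum_j\rho_jg_j=0$ and $|g_j|\le3B$. For every $j$,*

$$d_x(\pi_\rho)\le\Big(\frac54+\frac1{2k}\Big)d_j+\mathbb E[g_j\mid x].$$

A policy that beats the mixture by more than this factor has positive expected gain, so a multiplicative update moves weight toward it (proof in Appx. B.2).

To reduce variance, Alg. 1 uses the control variates

$$e_j=1+v_j(y')-\mathbb E_{y\sim\pi_{\rm ref}}v_j(y).$$

The last term involves only known policies. It equals 1 when no ratio is clipped.

---

**Algorithm 1** Agnostic accuracy projection

**Require:** Class $\Pi$, $n$ independent $k$-records, and $\gamma\in(0,1/8]$.

*Selection rule*

1. Compute $U_i$ and $V_{ij}$ with $e=e_i$. Let $\hat U_i$ and $\hat V_{ij}$ be their averages over the records.
2. Return the policy minimizing $\mathrm{score}(i)=\hat U_i+\max_j\hat V_{ij}$.

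*Mixture rule*

1. Start from uniform weights $\rho^1$, and set $\eta=\gamma/(384B)$.
2. On record $t$, use $\rho=\rho^t$ and $e=\sum_l\rho_le_l$ to compute $G_j=g_j+\gamma\big(\sum_l\rho_lU_l-U_j\big)$.
3. Update $\rho_j^{t+1}=\rho_j^t(1+\eta G_j)$.
4. After $n$ records, return $n^{-1}\sum_{t=1}^n\pi_{\rho^t}$.

---

## 4 Oracle Bounds and Group-Size Efficiency

Neither rule needs realizability, curvature, or knowledge of OPT.

**Theorem 4.1 (Fast Agnostic Bounds).** *With probability at least $1-\delta$, the selection rule satisfies*

$$L(\hat\pi)\le\Big(\frac32+\frac1k+4\gamma\Big)\mathrm{OPT}+\frac{28\log(4M^2/\delta)}{\gamma p_0n}.$$

*With probability at least $1-\delta$, the mixture rule satisfies*

$$L(\hat\pi)\le\Big(\frac54+\frac1{2k}+4\gamma\Big)\mathrm{OPT}+\frac{400\log(M/\delta)}{\gamma p_0n}.$$

In particular, both rules have a $1/n$ rate when the class contains the projection (proof in Appx. B.3).

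The simplest way to obtain records is to filter groups. Use the first response as the probe. Keep the group if its other responses include at least $k+1$ correct ones, and take the first $k+1$ of them.

**Corollary 4.2 (Filtered Groups).** *For $n$ retained groups, Thm. 4.1 holds under the distribution of retained prompts. If $k=\lfloor(N-1)p_0/2\rfloor\ge1$, it holds under $\mathcal D$ after both right-hand sides are divided by $1-e^{-k/4}$.*

Filtering needs $N$ of order $1/p_0$ to avoid underweighting hard prompts. Signed group weights can correct that bias at much smaller group sizes.

**Theorem 4.3 (Square-Root Group Size).** *Selection and mixture rules with signed group weights achieve the factors in (3).*

The proofs are in Appx. B.4. The signed weights can be very large, so Thm. 4.3 describes what is statistically possible. It does not carry the sample bound of Thm. 4.1.

## 5 Hard Instances: Steady and Bursty Errors

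Suppose a policy is the reference conditioned on a set $A$, while the correct set is $S$. Writing $\mu=\pi_{\rm ref}(\cdot\mid x)$, its error is

$$1-\frac{\mu(A\cap S)}{\max\{\mu(A),\mu(S)\}}=\frac{\max\{\mu(A\setminus S),\ \mu(S\setminus A)\}}{\max\{\mu(A),\mu(S)\}}.\tag{6}$$

On each prompt, the policy pays for the larger of two errors: including incorrect responses and omitting correct ones. Finite groups reveal the average of each error. They need not reveal whether it is spread steadily over prompts or concentrated in rare bursts.

Let $X$ be close to the constant 1. Let $Y$ have the same mean but usually equal zero. Then

$$\mathbb E\max\{X,Y+1\}\approx2,\qquad \mathbb E\max\{X+1,Y\}\approx3.$$

We realize these quantities, up to a common scale, as the errors of two policies. We also make the first $N$ moments of $X$ and $Y$ identical. Exchanging them then reverses the ranking of the policies without changing the law of a group.

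**Theorem 5.1 (Finite-Group Barrier).** *The lower bounds (2) hold with $M=2$. They remain valid if the learner knows $\mathcal D$ and adaptively chooses which $N$ responses to verify for each sampled prompt.*

On-policy generation therefore does not remove the barrier (proof in Appx. B.5). The selection factor is at least $2-o(1)$ when $N\sqrt{p_0}\to0$, and it tends to $3/2$ when $N\sqrt{p_0}\to\infty$.

In the instances giving $3/2$ and $5/4$, OPT is small and depends on $N$, but not on the number of logged prompts. The barrier concerns multiplicative guarantees. It does not exclude additive errors that vanish as $N$ grows.

## 6 Conclusion

Without realizability, an estimated normalizer is not interchangeable with an exact one. For large fixed groups, the optimal price is $3/2$ for selection and $5/4$ for unrestricted learning, and a mixture of the given policies suffices for the latter. The exact factors at small group sizes remain open. The optimal rules here enumerate a finite class, and we have not tested them on language models. The factor-2 pair loss needs no such enumeration.

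## References

Aamand, Aliakbarpour, Chen, and Silwal. How fast can you find a good hypothesis? *COLT*, 2026a. arXiv:2509.03734.

Aamand, Aliakbarpour, Chen, Silwal, Stevens, and Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026b.

Anonymous. APEX: Accuracy projection from verifier-labeled experience for offline RLVR. arXiv:2612.28864, 2026.

Bousquet, Kane, and Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

Canonne and Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.

Cesa-Bianchi, Mansour, and Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

Chan, Diakonikolas, Servedio, and Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.

Dymetman. Binary rewards and reinforcement learning: Fundamental challenges. arXiv:2605.02375, 2026.

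Gneiting and Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

Kale, Shaeiri, and Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

Khalifa, Elsahar, and Dymetman. A distributional approach to controlled text generation. *ICLR*, 2021.

Kruszewski, Erbacher, Rozen, and Dymetman. Whatever remains must be true: Filtering drives reasoning in LLMs, shaping diversity. arXiv:2512.05962, 2025.

Li, Neykov, and Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095, 2021.

Neyman and Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

Tian, Kong, and Valiant. Learning populations of parameters. *NeurIPS*, 2017.

Wu and Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

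Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Related Work

**Accuracy projection.** The conditioned reference appears as a target in Khalifa et al. (2021). Kruszewski et al. (2025) fit it with $\alpha$-divergences, estimating normalizers from sampled responses. Dymetman (2026) studies how misspecification can drive KL-regularized training away from it. APEX supplies the offline group model studied here. We know of no earlier determination of the optimal agnostic factors in this model.

**Hypothesis selection.** Yatracos (1985) gives factor 3, and Li et al. (2021) adapt his method to conditional densities. Bousquet et al. (2019) give the unrestricted factor 2, matching a lower bound of Chan et al. (2014). Aamand et al. (2026a) correct the proof that 3 is optimal for selection and show that the optimal factor for mixtures is $3-2/M$. Recent algorithms improve efficiency at the factors 3 and 2 (Kale et al., 2026; Aamand et al., 2026b). Our selection rule follows the minimum-distance pattern. Its smaller factor uses the known reference and the labels, which general hypothesis selection lacks. Estimating distances from exact target probabilities, as in (1), is standard (Canonne and Rubinfeld, 2014).

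**Statistical tools.** The normalizers are incidental parameters in the sense of Neyman and Scott (1948). Moment matching and Chebyshev approximation are established tools for related estimation problems (Tian et al., 2017; Wu and Yang, 2019). The function $C_j$ is the continuous ranked probability score, and (7) below is a form of its energy identity (Gneiting and Raftery, 2007). The mixture uses the two-point decomposition familiar from Skorokhod embedding and the Prod update of Cesa-Bianchi et al. (2007).

## B Proofs and Technical Details

### B.1 Complementary Brackets

*Proof of Lem. 3.1.* The case $t=s$ is immediate. For $t<s$, the middle expression equals $w_j(s)(s-t)$, and both bounds follow from the definition of $w_j$.

For $t>s$, it equals $(1-w_j(s))(t-s)\ge0$. For any $0\le t'<s$, Cauchy–Schwarz and the triangle inequality give

$$\frac{C_j(t')}{s-t'}+\frac{C_j(t)}{t-s}\ge\frac{\big(\sqrt{C_j(t')}+\sqrt{C_j(t)}\big)^2}{t-t'}\ge\frac{\|I_t-I_{t'}\|^2}{t-t'}=1.$$

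Hence $w_j(s)\ge1-C_j(t)/(t-s)$, which is the upper bound. ∎

*Proof of Lem. 3.2.* Given $x$, the pair $(e,r)$ is independent of $y_0,\dots,y_k$ and has mean $(1,p)$. Thus

$$\mathbb E_0V_{ij}=p\,\mathbb E_0[w_j(s_i)]\,(u-s_i).$$

Apply Lem. 3.1 at $t=u$, multiply by $p$, and average. Since $C_j$ does not depend on $y_0$, this gives the bounds involving $V_{ij}$. By (1), $\mathbb E_0\min\{s_j,v_j(y_1)\}\le\min\{s_j,u\}$, so $\mathbb E_0U_j\ge\ell_j$.

Let $F(z)=\pi^\star(v_j>z\mid x)$. The layer-cake formula gives

$$d_j=1-p\langle I_u,F\rangle,\qquad \mathbb E[U_j\mid x]=1-p\|F\|^2,\qquad p\|I_u\|^2=1.$$

Expanding the square yields

$$\mathbb E[U_j\mid x]+p\|I_u-F\|^2=2d_j,\tag{7}$$

which proves the first part of (5).

The variable $\hat F_j(z)$ has mean $F(z)$ and variance $F(z)(1-F(z))/k$. Therefore

$$c_j=p\|I_u-F\|^2+\frac pk\int F(1-F).$$

By (1), $p\int F\le1$, so $p\int F(1-F)\le1-p\|F\|^2\le2d_j$. Combining this with (7) completes (5). ∎

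### B.2 Zero-Sum Gains

*Proof of Lem. 3.3.* For $l\sim j$, we have $\theta_{jl}+\theta_{lj}=1$ and $\bar s=\theta_{jl}s_j+\theta_{lj}s_l$. If $s_j\ne\bar s$, the numbers $\rho_l|s_l-\bar s|/\kappa$ sum to one over $l\sim j$. All $U$ and $V$ lie in $[-B,2B]$, so $|g_j|\le3B$.

The coefficient of $H_{jl}$ in $\sum_j\rho_jg_j$ is

$$\frac{\rho_j\rho_l\,|s_l-\bar s|\,|s_j-\bar s|}{\kappa\,|s_l-s_j|}.$$

It is symmetric in $(j,l)$, while $H_{jl}=-H_{lj}$. The sum therefore vanishes.

Put $Q_j=c_j+\mathbb E_0U_j-\ell_j\ge0$. By (4),

$$0\le\ell_l-\ell_j-\mathbb E_0(V_{lj}-U_j)\le Q_j.$$

Use the upper bound for $(j,l)$ and the lower bound for $(l,j)$ to obtain

$$\ell_l-\ell_j-\mathbb E_0H_{jl}\le\theta_{jl}Q_j.$$

Let $\bar\ell=(1-p\bar s)_+$. Convexity and $\theta_{jl}\theta_{lj}\le1/4$ give

$$\bar\ell-\ell_j\le\theta_{lj}(\ell_l-\ell_j)\le\theta_{lj}\mathbb E_0H_{jl}+Q_j/4.$$

Average over $l\sim j$ with the weights above, which depend only on $(x,y_0)$. This gives $\bar\ell\le\ell_j+\mathbb E_0g_j+Q_j/4$. The same inequality is immediate when $s_j=\bar s$.

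Finally, (5) gives $\mathbb E[Q_j\mid x]\le(1+2/k)d_j$. The density ratio of $\pi_\rho$ at $y_0$ is at least $\bar s$, so $d_x(\pi_\rho)\le\mathbb E[\bar\ell\mid x]$. ∎

### B.3 Fast Agnostic Bounds

*Proof of Thm. 4.1.* Since $u\le B$, we have

$$\mathbb E\big[|e_j-ru|\,\big|\,x\big]\le(1-\mathbb E_{\pi_{\rm ref}}v_j)+\mathbb E_{\pi_{\rm ref}}|v_j-u\mathbf 1_{\mathcal Y_+}|=2d_j.$$

Define $\zeta=|e-ru|$ and $\phi_j=r\max_{m\in\{0,1\}}|u-v_j(y_m)|$. Then

$$|U_j|,\ |V_{jl}|\le\zeta+\phi_j,\qquad \mathbb E[\phi_j\mid x]\le2p\,\mathbb E_{\pi^\star}|u-v_j|\le4d_j.\tag{8}$$

**Selection.** Let $Z$ be $U_i$ or $V_{ij}$, with $e=e_i$. Then $|Z|\le2B$ and $\mathbb E|Z|\le6L_i$, so $\mathbb EZ^2\le12BL_i$.

Apply the exponential Markov inequality with parameter $\pm\gamma/(12B)$, using $\exp(z)\le1+z+z^2$ for $|z|\le1$. A union bound shows that, with probability at least $1-\delta$, all these statistics satisfy

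$$|\hat Z-\mathbb EZ|\le\gamma L_i+\Delta,\qquad \Delta=\frac{12B\log(4M^2/\delta)}{\gamma n}.$$

On this event, Lem. 3.2 gives, for the selected index $i$,

$$\begin{aligned}
2L_i&\le\mathbb EU_i+\mathbb EV_{i*}+\mathbb Ec_*\\
&\le\mathrm{score}(*)+\mathbb Ec_*+2\gamma L_i+2\Delta\\
&\le\mathbb EU_*+L_*+\mathbb Ec_*+2\gamma(L_i+L_*)+4\Delta\\
&\le(3+2/k)L_*+2\gamma(L_i+L_*)+4\Delta.
\end{aligned}\tag{9}$$

The second line uses $\mathrm{score}(i)\le\mathrm{score}(*)$. Rearranging with $k\ge1$ and $\gamma\le1/8$ proves the first bound.

**Mixture.** We have $\sum_j\rho_jG_j=0$ and $|G_j|\le4B$, so the update preserves positivity and normalization. Let $G^t$ be the value of $G_*$ in round $t$, and let $\mathbb E_t$ condition on earlier records. Then

$$\prod_t(1+\eta G^t)=M\rho^{n+1}_*\le M.$$

For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Hence

$$\prod_t\frac{\exp\big(\eta\,\mathbb E_tG^t-2\eta^2\,\mathbb E_t(G^t)^2\big)}{1+\eta G^t}$$

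has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\big[\mathbb E_tG^t-2\eta\,\mathbb E_t(G^t)^2\big]\le\frac{\log(M/\delta)}\eta.\tag{10}$$

Fix a round, suppress $t$, and write $\bar L=\sum_l\rho_lL_l$ and $\bar\phi=\sum_l\rho_l\phi_l$. Lems. 3.2 and 3.3 give

$$\mathbb EG\ge L(\pi_\rho)-\Big(\frac54+\frac1{2k}\Big)L_*+\gamma(\bar L-2L_*).\tag{11}$$

We next bound the negative part $G_-=\max\{-G,0\}$. Both $U_l$ and $V_{lj}$ are at least $-\zeta-r|u-s_l|$. Together with (8), this gives

$$H_{jl}\ge-2\zeta-\phi_j-r|u-s_l|.$$

Moreover,

$$\theta_{lj}|u-s_l|\le|u-s_j|+|s_j-\bar s|\le2|u-s_j|+|u-\bar s|.$$

Therefore $g_j\ge-2\zeta-3\phi_j-\bar\phi$. The common term $e$ cancels in $\sum_l\rho_lU_l-U_j$, so that difference is at least $-\bar\phi-\phi_j$. Using $\mathbb E\zeta\le2\bar L$ and (8),

$$\mathbb EG_-\le\mathbb E[2\zeta+4\phi_*+2\bar\phi]\le12\bar L+16L_*.\tag{12}$$

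Now $G^2\le4B(G+2G_-)$. With $\nu=8\eta B=\gamma/48$, inequalities (11) and (12) yield

$$\begin{aligned}
\mathbb EG-2\eta\,\mathbb EG^2&\ge(1-\nu)\Big(\mathbb EG-\frac\gamma{12}\mathbb EG_-\Big)\\
&\ge(1-\nu)\Big[L(\pi_\rho)-\Big(\frac54+\frac1{2k}+4\gamma\Big)L_*\Big].
\end{aligned}$$

Insert this into (10). Convexity of $L$ and $384/(1-\nu)\le400$ finish the proof. ∎

### B.4 From Groups to Records

For a function $\Omega$ with values in $[\Omega_0,1]$ on $[p_0,1]$, define $L^\Omega(\pi)=\mathbb E_x[\Omega(p(x))\,d_x(\pi)]$. Then

$$\Omega_0L\le L^\Omega\le L.\tag{13}$$

*Proof of Cor. 4.2.* A group is retained with probability $\Omega(p)=\Pr[\mathrm{Bin}(N-1,p)\ge k+1]$. Given the prompt and the labels, its correct responses are independent draws from $\pi^\star$. Retention does not involve the probe.

Retained groups therefore give records whose prompt law is proportional to $\Omega(p(x))\mathcal D(x)$. The loss under this law is $L^\Omega/\mathbb E\Omega$. For the stated $k$, a Chernoff bound gives $\Omega\ge1-e^{-(N-1)p_0/8}\ge1-e^{-k/4}$. Apply Thm. 4.1 and (13). ∎

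Let $T_m$ be the Chebyshev polynomial of degree $m$. For $0<a<b$, the identity $T_m(\cosh z)=\cosh(mz)$ shows that $\Theta=T_m\big(\frac{b+a}{b-a}\big)$ satisfies

$$\frac{\Theta-1}{\Theta+1}=\tanh^2\Big(m\operatorname{artanh}\sqrt{a/b}\Big).\tag{14}$$

*Proof of Thm. 4.3.* Take $m=\lceil p_0^{-1/2}\rceil$ and $[a,b]=[p_0,1]$. Define

$$\psi(p)=\frac{\Theta-T_m\big(\frac{1+p_0-2p}{1-p_0}\big)}{\Theta+1}.$$

Then $\psi(0)=0$. On $[p_0,1]$, equation (14) gives $1/2<\tanh^2(1)\le\psi\le1$. Put

$$\Omega(p)=\sum_{i=k+1}^{4k}\binom{4k}{i}\psi(p)^i(1-\psi(p))^{4k-i}.$$

Hoeffding's inequality gives $1-e^{-k/2}\le\Omega\le1$ on $[p_0,1]$. The polynomial $\Omega$ is divisible by $p^{k+1}$ and has degree at most $4km\le N-1$. Write it as $\sum_{i=k+1}^{N-1}b_ip^i$.

Reserve one response as the probe, and let $r_1,\dots,r_{N-1}$ be the other correctness indicators. Give the group the weight

$$\omega=\sum_{i=k+1}^{N-1}b_i\,r_1\cdots r_i,\qquad |\omega|\le W:=\sum_i|b_i|.$$

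If $\omega\ne0$, the first $k+1$ of these responses are correct and complete a record. If $\omega=0$, set every weighted statistic to zero. For any record statistic $Z$,

$$\mathbb E[\omega Z\mid x]=\Omega(p(x))\,\mathbb E_{\rm record}[Z\mid x].$$

Lems. 3.2 and 3.3 hold separately at each prompt, and $\Omega\ge0$. Their averaged forms therefore hold for the weighted statistics and the loss $L^\Omega$. Take $e\equiv1$.

For selection, use the averages of $\omega U_i$ and $\omega V_{ij}$. By Hoeffding's inequality, with probability at least $1-\delta$, all are within $\Delta=O\big(WB\sqrt{\log(2M/\delta)/n}\big)$ of their means. The chain (9) with $\gamma=0$ gives

$$L^\Omega(\hat\pi)\le(3/2+1/k)L^\Omega(\pi_*)+2\Delta.$$

For the mixture, use $G_j=\omega g_j$ and $\eta=1/(6WB\sqrt n)$. The gains remain zero-sum and satisfy $|\eta G_j|\le1/2$, so (10) applies. It gives

$$L^\Omega(\hat\pi)\le\Big(\frac54+\frac1{2k}\Big)L^\Omega(\pi_*)+\frac{WB\,(6\log(M/\delta)+3)}{\sqrt n}.$$

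Apply (13) and take $n$ large. ∎

### B.5 The Finite-Group Barrier

Consider finitely many equally likely prompt types. A *world* assigns to each type a law on correct sets of reference mass at least $p_0$. Let $\Lambda_i(\pi)$ be the expected error of $\pi$ in world $i$.

**Lemma B.1 (Indistinguishable Worlds).** *Suppose that, for each type, any $N$ labels have the same joint law in worlds 1 and 2. Suppose also that $\Lambda_1(\pi_1),\Lambda_2(\pi_2)\le b$, where $b>0$.*

1. *If $\Lambda_1(\pi_2),\Lambda_2(\pi_1)\ge c$, then $\alpha_{\rm sel}\ge c/b$.*
2. *If $\Lambda_1(\pi)+\Lambda_2(\pi)\ge2c$ for every $\pi$, then $\alpha_{\rm any}\ge c/b$.*

*Both conclusions allow adaptive verification.*

*Proof.* Suppose $\alpha<c/b$ is achievable. Fix the sample size $n$ for $M=2$, $\delta=1/3$, and $\varepsilon=(c-\alpha b)/2$. Make $P$ copies of each type, take $\mathcal D$ uniform, and draw the correct sets independently from the chosen world. Extend $\Lambda_i$ by averaging over copies.

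As $P\to\infty$, the sampled prompts are distinct with probability tending to one. On this event, the probability of a transcript factors into terms for the choice of responses and terms for at most $N$ labels per prompt. The transcript, and hence the output, has the same law in both worlds.

In either case of the lemma, every allowed output satisfies $\max_i\Lambda_i(\hat\pi)\ge c$. Thus, in some world $i$, we have $\Lambda_i(\hat\pi)\ge c$ with probability at least $1/2-o(1)$.

Given the transcript and the output, the unseen correct sets remain independent with their original laws. Each prompt contributes at most $1/P$ to the loss. Chebyshev's inequality therefore gives $L(\hat\pi)=\Lambda_i(\hat\pi)+o(1)$ and $\mathrm{OPT}\le b+o(1)$ in probability.

The guarantee fails with probability at least $1/2-o(1)$. For large $P$, some fixed verifier has failure probability above $1/3$, a contradiction. ∎

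**Moment matching.** Given nodes $0<z_0<\dots<z_N$, put

$$\lambda_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i},\qquad \Theta=\sum_i|\lambda_i|,\qquad \tau=\frac{\Theta-1}{\Theta+1}.$$

The sign of $\lambda_i$ is $(-1)^i$, and $\lambda_0\ge1$. Lagrange interpolation gives $\sum_i\lambda_if(z_i)=f(0)$ for every polynomial $f$ of degree at most $N$.

Let $X=z_i$ with probability $2\lambda_i/(\Theta+1)$ for even $i$. Independently, let $Y=z_i$ with probability $2|\lambda_i|/(\Theta+1)$ for odd $i$, and let $Y=0$ with probability $2/(\Theta+1)$. The interpolation identity shows that these are probability laws with the same first $N$ moments. Their supports are disjoint, and

$$\Pr[Y=0]=1-\tau,\qquad \Pr[X=z_0]\ge1-\tau.\tag{15}$$

*Proof of Thm. 5.1.* **The factor $3/2$.** Take $z_i=R^i$. As $R\to\infty$, we have $|\lambda_i|=(1+o(1))R^{-i(i+1)/2}$. Hence $\tau\to0$,

$$\mathbb E|X-1|\le\sum_{i\ge2}|\lambda_i|z_i\to0,\qquad \mathbb EY=\mathbb EX\to1.$$

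Using $\max\{a,Y\}=a+Y-\min\{a,Y\}$, we obtain

$$\mathbb E\max\{X,Y+1\}\to2,\quad \mathbb E\max\{X+1,Y\}\to3,\quad \chi:=\tfrac12\mathbb E\max\{X,Y\}\to1.\tag{16}$$

Fix $R$, put $m=(1-p_0)/3$, and let $\xi>0$ be small. There is one prompt type, with four blocks of responses. Given hidden values $(h,h')$, the labels are independent with the following probabilities.

| Block | Reference mass | Probability of being correct |
|---|---|---|
| $A_1$ | $1-2m-2\xi m$ | $1$ |
| $A_2$ | $m$ | $1-\xi h$ |
| $A_3$ | $2\xi m$ | $1/2$ |
| $A_4$ | $m$ | $\xi h'$ |

World 1 uses $(h,h')=(X,Y)$, and world 2 uses $(Y,X)$. Block $A_1$ ensures $p\ge p_0$. The probability of any pattern of $N$ labels is a polynomial of degree at most $N$ in each of $h$ and $h'$. Its expectation is therefore the same in both worlds.

Divide each block into enough equally likely responses that its correct mass is within $\xi^2$ of its conditional mean, except with probability $\xi^2$. Below, implied constants may depend on $R,N,p_0$.

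Let $\pi_1$ be the reference conditioned on $A_1\cup A_2$. Let $\pi_2$ be the reference conditioned on $A_1\cup A_2\cup A_3$. With $\sigma=\xi m/(1-m)$, equation (6) gives

$$\Lambda_i(\pi_1)=\sigma\,\mathbb E_i\max\{h,h'+1\}+O(\xi^2),\qquad \Lambda_i(\pi_2)=\sigma\,\mathbb E_i\max\{h+1,h'\}+O(\xi^2).$$

Let $\xi\to0$ and then $R\to\infty$. By (16), $\Lambda_i(\pi_i)/\sigma\to2$, while the other policy's normalized error tends to 3. Lem. B.1 gives $\alpha_{\rm sel}\ge3/2$.

**The factor $5/4$.** In the same construction, choose the world by a fair coin and write $\bar\Lambda=(\Lambda_1+\Lambda_2)/2$. Then

$$\Pr[h>h']=\tfrac12,\qquad \mathbb E[h\mathbf 1\{h>h'\}]=\mathbb E[h'\mathbf 1\{h<h'\}]=\chi.$$

Define a random set $E$ by $E=\mathcal Y_+$ if $h>h'$, and $E=\mathcal Y_+\cap(A_3\cup A_4)$ otherwise. It satisfies

$$\mathbb E\,\pi^\star(E)=\tfrac12+\sigma\big(\chi+\tfrac12\big)+O(\xi^2).$$

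Each response in $A_2$ belongs to $E$ with probability $1/2-\xi\chi$. For small $\xi$, every other response belongs to $E$ with probability at most $1/2$. Thus every fixed policy satisfies $\mathbb E\,\pi(E)\le1/2-\xi\chi\,\pi(A_2)$. Also,

$$\pi(A_2)\ge\mathbb E\,\pi^\star(A_2)-\bar\Lambda(\pi)\ge\frac m{1-m}-O(\xi)-\bar\Lambda(\pi).$$

Since $\bar\Lambda(\pi)\ge\mathbb E[\pi^\star(E)-\pi(E)]$, these inequalities give, uniformly in $\pi$,

$$(1+\xi\chi)\,\bar\Lambda(\pi)\ge\sigma\big(2\chi+\tfrac12\big)-O(\xi^2).$$

In the same limits, every policy has normalized average error at least $5/2-o(1)$, while $\Lambda_i(\pi_i)/\sigma\to2$. Lem. B.1 gives $\alpha_{\rm any}\ge5/4$.

**The factor $2-8N^2p_0$.** We may assume $p_0\le1/4$. Take as nodes the extrema of the degree-$N$ Chebyshev polynomial on $[a,b]=[p_0,1-2p_0]$, so that $z_0=p_0$. Interpolating $T_N\big(\frac{b+a-2z}{b-a}\big)$, which equals $(-1)^i$ at $z_i$, shows that $\Theta=T_N\big(\frac{b+a}{b-a}\big)$. By (14) and subadditivity of $\tanh$,

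$$\tau\le N^2a/b\le2N^2p_0.$$

Use three blocks. The first has mass $p_0$ and is always correct. The second has mass $p_0$ and is always incorrect. In the third, responses are independently correct with probability $h/(1-2p_0)$, given a hidden value $h$. The *narrow* policy conditions the reference on the first block, and the *wide* policy conditions it on the first two.

As the third block is divided more finely, (6) gives the following limiting errors. If $h\ge p_0$, both policies have error $h/(p_0+h)$. If $h=0$, the narrow policy has error 0 and the wide policy has error $1/2$.

Use two prompt types. In world 1, the first has $h\sim Y$ and the second has $h\sim X$. Policy $\pi_1$ is narrow on the first type and wide on the second. World 2 and policy $\pi_2$ exchange the types. Moment matching again makes the laws of any $N$ labels agree.

By (15), the limiting errors satisfy

$$\Lambda_1(\pi_1)\le\frac12\Big(\tau+\frac{1+\tau}2\Big)=\frac{1+3\tau}4,\qquad \Lambda_1(\pi_2)-\Lambda_1(\pi_1)=\frac{1-\tau}4.$$

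The symmetric statements hold in world 2. Lem. B.1 gives

$$\alpha_{\rm sel}\ge1+\frac{1-\tau}{1+3\tau}\ge2-4\tau\ge2-8N^2p_0.\qquad∎$$

Thms. 4.3 and 5.1 together prove Thm. 2.1.
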